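# Exact Frontier Search with Optimal Second-Order Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a search spend on deciding which program to run next? Frontier Search finds the program minimizing a proper trade-off between program index and runtime in the least possible number $N$ of program steps, but it consults a priority queue at every step. Its known constant-overhead variant is approximate and needs a separable criterion. For every proper criterion we find the exact optimum at total cost $N+O(\sum_i\sqrt{t_i})$, where $t_i$ is the time Frontier Search gives to program $i$ and comparisons have unit cost. For every bound on the $t_i$, the second term is optimal in the worst case, up to a constant factor and the summand of the longest run. For criteria that are also monotone in the index, the optimal worst-case cost is $N+\Theta(N^{2/3}\log^{1/3}N)$, where a command to run a range of programs for a range of steps counts as one operation in addition to those steps. The lower bounds hold for zero-error randomized searches that treat the programs and the criterion as black boxes.

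## Introduction

Given programs $p_1,p_2,\dots$ and a string $x$, we look for a program that outputs $x$. Levin Search (Lev73) and search with the speed prior (Sch02) do this by sharing time among all programs, and each favors a particular balance between short and fast solutions. Sun, Glasmachers, Schaul and Schmidhuber (SGSS10) let the user prescribe the balance through a function $\psi(i,\tau)$ of index and runtime. Their Frontier Search always executes an available step of least $\psi$-value.

They prove two guarantees. The first concerns *quality*: for proper $\psi$, Frontier Search returns a minimizer after a number $N$ of steps that they determine exactly (their Proposition 10). If $n$ programs are started, a heap adds $O(N\log(n+1))$ operations. The second concerns *overhead*: for separable $\psi$, an approximate variant needs only constant amortized overhead per step (their Proposition 15). That variant may return a solution that is not a minimizer.

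Later work supplies related tools. The Uniform Budgeted Scheduler (HLL+19) runs programs in segments of prescribed length, again in priority queue order. The $k$ least elements of a heap-ordered binary tree can be selected in $O(k)$ time (Fre93). Extending (FJ82), Kaplan et al. (KKZZ19) select from $n$ sorted lists in $O(n+\sum_i\log(k_i+1))$ time, where list $i$ contributes $k_i$ elements. There are also heaps that process deletions in batches (SZ22; BGK26), and bounds on the work wasted by a given relaxed scheduler (AKN19). Selection with a doubling value of $k$ gives an exact search of cost $O(N)$, but since $N$ is unknown it may execute almost $2N$ steps. Larger batches save comparisons and waste steps. We therefore ask:

*If wasted steps and scheduling are both paid for,
how close to $N$ can an exact search come?*

Let $t_i$ be the number of steps that Frontier Search gives to $p_i$. In the cost model of the next section we prove the following.

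- For every proper $\psi$, the exact optimum is found at cost $N+O(\sum_i\sqrt{t_i})\le N+O(\sqrt{nN})$ (Proposition 4). The overhead per step is always bounded, and it vanishes when $n=o(N)$.
- For every $\psi$ that is also monotone in the index, including every separable one, the cost can be made $N+O(N^{2/3}\log^{1/3}N)$ (Proposition 7). For separable criteria with integer weights, this gives exact optimality and constant overhead even in the bit model of (SGSS10) (Corollary 8).
- For zero-error black-box searches, the first bound is optimal for every bound on the $t_i$, apart from the largest summand (Proposition 11). The second is optimal in the worst case (Proposition 13).

We first fix the cost model. We then present the scheduler, apply it to monotone criteria, and finish with the lower bounds. Logarithms are binary.

## Complexity Criteria and Search Cost

A *step* is a pair $(i,\tau)\in\mathbb N\times\mathbb N$, standing for the $\tau$-th instruction executed by $p_i$. The steps of each program must be executed in order. A step is *successful* if the program halts there with output $x$. As in (SGSS10), further steps given to a halted program are idle and are counted.

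Given $\psi:\mathbb N\times\mathbb N\to\mathbb R$, order the steps lexicographically by $(\psi(i,\tau),i,\tau)$. Write $\prec$ for this order, and let $D(z)=\{y\mid y\preceq z\}$.

**Definition 1.** *The criterion $\psi$ is* proper *if every $D(z)$ is finite and, for all $i,\tau$,*
$$\psi(i,\tau)\le\psi(i,\tau+1),\qquad \psi(i,1)\le\psi(i+1,1).$$
*A proper criterion is* monotone *if also $\psi(i,\tau)\le\psi(i+1,\tau)$ for all $i,\tau$. It is* separable *if $\psi(i,\tau)=\eta_i\tau$ with $\eta_i>0$.*

Under the two displayed inequalities, finiteness of the sets $D(z)$ is equivalent to the frontier-boundedness of (SGSS10), so our notion of properness is theirs. Separable criteria are monotone.

An *instance* consists of a proper criterion and a set of successful steps, at least one in total and at most one per program. Let $z^\star$ be the $\prec$-least successful step. A search is *exact* if it returns the program of $z^\star$. Frontier Search is exact, and it executes precisely $D=D(z^\star)$.

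**Definition 2.** *Let $N=|D|$, and let $t_i$ be the number of steps of $p_i$ in $D$. The sequence $(t_i)$ is the* profile *of the instance, and $t_1,\dots,t_n$ are its nonzero entries. An executed step outside $D$ is* wasted. *The* excess *of a search is its cost minus $N$.*

For the upper bounds, we charge one unit for each executed step and one for each *operation*. An operation is one of the following:

- a comparison of two steps under $\prec$;
- a RAM instruction on words of $O(\log N)$ bits;
- the report of a success;
- a command to execute the steps in a product $I\times J$ of intervals.

The steps inside a command are charged individually as well. In the next section, $I$ is always a single program.

For the lower bounds, we charge only for executed steps and for evaluations of $\psi$. An evaluation returns the real value at any chosen step, so two evaluations simulate a comparison. Programs can be examined only by running them. The search may be randomized, but it must be exact with probability one on every instance of the class under consideration.

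## Batched Frontier Search

We describe the scheduler abstractly, since it will be used twice. There are finitely or infinitely many infinite lists, numbered $1,2,\dots$, whose items carry keys from a totally ordered set. Keys are nondecreasing along each list, and the first keys of the lists are nondecreasing. Items are *served* in list order, and $\tau_i$ is the number served so far from list $i$.

The scheduler maintains a tree whose nodes have levels. A *leaf* represents a list, and its key is that of the next unserved item. A *group* of level $r\ge1$ has between $1$ and $128$ children of level $r-1$, which may be leaves or groups. Its key is the least key of a leaf below it. Initially the root is a group of level $1$ whose only child is the leaf of list $1$.

A node of level $r$ serves $2^r$ items at a time, and a list moves to a higher level as it receives more service. The rule of drawing twice from the best child is borrowed from soft heaps (Cha00; KTZ13), and splitting full nodes is borrowed from B-trees (BM72).

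**Algorithm 1: Advance$(v)$, for a node $v$ of level $r$.**

```
if v is the leaf of list i then
    serve the next 2^r items of list i;
    if its first item was just served and list i+1 exists then
        add a leaf for list i+1 at level 0, as a sibling of v;
else
    repeat twice: Advance(a child of v with least key);
    promote every leaf child with τ_i ≥ 4^(r+6) to level r,
        as a sibling of v;
    if v has more than 128 children then
        move half of them to a new sibling group;
    if v has no children then delete v;
refresh the stored keys of the nodes that take the place of v;
```

A *round* advances the root. If the result is anything other than a single group, the resulting nodes are placed under a new root, one level higher. A group cannot become empty between its two subcalls, since every call leaves at least one node in place of its argument. Between rounds, the root key is the least key of any unserved item, including the items of lists that have no leaf yet.

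**Proposition 3.** *Consider any positive number of rounds, and let $Y=\sum_i\sqrt{\tau_i}$ at their end.*

1. *Together they take $O(Y)$ operations, if serving a run of consecutive items takes $O(1)$ operations.*
2. *Each of them serves at most $Y/2+3$ items.*
3. *If each of them starts with root key at most $\theta$, then at most $Y/2+3$ served items have key greater than $\theta$.*

*Proof.* By induction, a call at level $r$ serves exactly $2^r$ items. We regard a promoted leaf as a new node, so every node has a fixed level.

*Degrees.* When a group of level $r$ is entered, its leaf children satisfy $\tau_i<4^{r+6}$. Indeed, the promotion test enforces this at the end of each call. A leaf promoted to level $r$ therefore has $\tau_i<4^{r+6}+2^r<4^{r+7}$, so the claim also holds for the group it joins, including a new root.

It follows that a call promotes only leaves that it has itself advanced, hence at most two. A call thus replaces its argument by at most four nodes, and a group gains at most six children during a call. A newly created or just split group has at most $67$ children. Before it splits again, more than $50$ new nodes must be created as its children.

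*Operations.* A list is advanced at level $r$ only while $\tau_i<4^{r+7}+2^r$, hence $O(2^r)$ times. It reaches level $r\ge1$ only if $2^r\le\sqrt{\tau_i}/64$. So list $i$ is advanced $O(\sqrt{\tau_i})$ times in total. The calls in a round form a full binary tree, so there are fewer calls on groups than on leaves. Each call takes $O(1)$ operations apart from its subcalls. This proves statement 1.

*Counting nodes.* Let $m_r$ be the number of nodes ever created at level $r$, let $R$ be the highest level, and put
$$\Phi=\sum_{r=1}^R2^rm_r .$$
We claim that $\Phi\le Y/2+3$. Let $P$ be the contribution of leaves to $\Phi$, and $G$ the contribution of groups created by splits. Summing over the levels visited by each list gives $P\le Y/32$. We have $m_0\le Y+1$, and there are at most $m_{r-1}/50$ splits at level $r$. Hence
$$G\le\frac{\Phi+Y+1}{25}.$$

The remaining nodes are the groups created as roots, one per level. If $R\ge2$, there was a split at level $R-1$ or a promotion to that level, so $2^{R-1}\le P+G$. These groups therefore contribute at most $2+4(P+G)$, which also holds for $R=1$. We obtain
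$$\Phi\le2+5(P+G)\le2+\frac{5Y}{32}+\frac{\Phi+Y+1}{5},$$
and the claim follows. Statement 2 follows from $2^R\le\Phi$.

*Items above $\theta$.* The key of a node never decreases. Serving items and removing leaves cannot decrease it, and the first key of a newly opened list is at least the first key of the list that opened it.

Take a served item with key greater than $\theta$. Among the nested calls that served it, choose the deepest one whose argument $v$ had key at most $\theta$ on entry. The call on the root qualifies, so such a call exists. If $v$ is a leaf, its level is positive and its key exceeds $\theta$ after the items are served. If $v$ is a group, the subcall that served the item started with key greater than $\theta$. That subcall was made on a least child, so the key of $v$ also exceeded $\theta$ at that moment.

In both cases the key of $v$ crosses $\theta$ during the chosen call. This can happen in only one call per node, and a call at level $r$ serves $2^r$ items. The number of items in question is therefore at most $\Phi$. □

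*Batched Frontier Search* takes the steps of $p_i$ as list $i$, with each step as its own key under $\prec$. Serving a step executes it. The search keeps the least successful step seen so far, and returns its program as soon as this step precedes the root key at the end of a round.

**Proposition 4.** *On every instance with a proper criterion, Batched Frontier Search is exact. With $S=\sum_i\sqrt{t_i}$, it executes at most $N+S+6$ steps and performs $O(S)$ operations. Its cost is therefore*
$$N+O\Big(\sum_i\sqrt{t_i}\Big)\le N+O(\sqrt{nN}).$$

*Proof.* All steps preceding the root key have been executed. So the stopping condition holds exactly when $z^\star$ precedes the root key, and the retained step is then $z^\star$. In particular, every round starts with root key at most $z^\star$.

Let $V=\sum_i\max\{\tau_i-t_i,0\}$ be the number of wasted steps after any number of rounds. Proposition 3 gives $V\le Y/2+3$. Since
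$$\sqrt{\tau_i}\le\sqrt{t_i}+\max\{\tau_i-t_i,0\},$$
we also have $Y\le S+V$. Thus $V\le S+6$ and $Y\le2S+6$ throughout. Every round executes new steps, so the search terminates.

Scheduling takes $O(Y)$ operations. At most $V+1$ successes are reported, and each takes $O(1)$ operations to process. Finally, $S\le\sqrt{nN}$ by the Cauchy–Schwarz inequality. □

In the following examples, $c=\psi(z^\star)$.

**Example 5.** For $\psi(i,\tau)=2^i\tau$ we have $t_i\le c2^{-i}$ and $N\ge c/2-1$. The excess is $O(\sqrt N)$.

**Example 6.** For $\psi(i,\tau)=i\tau$ we have $N=\Theta(c\log c)$ and $S\le\sum_{i\le c}\sqrt{c/i}\le2c$. The excess is $O(N/\log N)$.

## Reduction of Excess for Monotone Criteria

When most programs run only briefly, $S$ is of order $N$. For monotone criteria we can avoid this by scheduling neighboring programs together. The grouping depends on $N$, so we use growing budgets, as in (HLL+19), and carry the executed work from one budget to the next.

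In phase $e=1,2,\dots$, set
$$k=2^e,\qquad U=ek^3,\qquad \omega=\min\nolimits_\prec\{(1,U+1),(U+1,1)\}.$$
At least $U$ steps precede $\omega$, and by monotonicity all of them have index at most $U$.

Cut every interval $[2^a,2^{a+1})$, $a\ge0$, into *bands* of width $\max\{1,2^a/k\}$. Keep the bands whose least element is at most $U$. There are $b=O(ek)$ of them, and their elements are less than $2U$. Let $\lambda(i)$ be the least element of the band containing $i$.

Each band $I$ defines a list consisting of $I\times\mathbb N$, ordered first by $\tau$ and then by $i$, with
$$\operatorname{key}(i,\tau)=\min\nolimits_\prec\{(\lambda(i),\tau),\omega\}.$$
These lists meet the requirements of the scheduler. By monotonicity, $\operatorname{key}(z)\preceq z$.

**Algorithm 2: Banded Frontier Search.**

```
for e = 1, 2, ... do
    start a fresh scheduler on the lists of phase e;
    repeat
        perform a round, executing those served steps that have
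            not been executed before, and recording successes;
        z ← the least recorded success preceding ω, if there is one;
        if z exists and precedes the root key then
            return the program of z;
    until at least U items have been served in this phase;
```

The executed steps of a band always form a prefix of its list, so one counter describes them. On passing to the next phase, each band is kept or halved. A prefix restricts to a prefix in each half, and the new counters take $O(1)$ operations per band to compute. A run of consecutive items consists of at most three rectangles, so it is served with $O(1)$ operations. The step $z$ is recomputed from all recorded successes at the start of a phase, and is updated at each new success.

**Proposition 7.** *On every instance with a monotone criterion, Banded Frontier Search is exact and has cost*
$$N+O\big(N^{2/3}\log^{1/3}(2N)\big).$$

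*Proof.* The root key is at most $\omega$. Every step preceding it is thus an item whose key also precedes it, and has been served. As before, the search returns exactly when $z^\star$ precedes the root key at the end of a round, and it then has $z=z^\star$. The first round of a phase starts with root key $(1,1)$. Hence every round starts with root key at most $z^\star$.

Fix a phase, and let $\theta\preceq z^\star$ be the root key at the start of its last round. Fewer than $U$ items have been served at that moment. Some step preceding $\omega$ is therefore unserved, which gives $\theta\prec\omega$. All steps preceding $\theta$ have been served, which gives $|D(\theta)|\le U$.

Let $T$ be the number of items served in the phase. By Proposition 3 and $Y\le T$, we have $T\le U+T/2+3$. Consequently
$$T=O(U),\qquad Y\le\sqrt{bT}=O(ek^2).$$

We next count served items outside $D(\theta)$. At most $Y/2+3$ of them have key above $\theta$. The others satisfy $(\lambda(i),\tau)\preceq\theta$. For fixed $\tau$, the indices $i$ with $(i,\tau)\in D(\theta)$ form an interval $\{1,\dots,m\}$, possibly empty. The condition $\lambda(i)\le m$ admits at most $m/k$ further indices. Summing over $\tau$ gives at most $|D(\theta)|/k\le ek^2$ items. Since $D(\theta)\subseteq D$, the phase serves $O(ek^2)$ items outside $D$.

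Summing this bound over the phases so far shows that $O(ek^2)$ successes have been recorded. Setting up the phase, scheduling it and maintaining $z$ therefore take $O(ek^2)$ operations.

If the phase ends without returning, then $U\le T\le N+O(U/k)$. Once $e$ exceeds an absolute constant, this implies $U\le2N$. Successive budgets differ by a factor of at most $16$, so there is a last phase, and it has $U=O(N)$. No step is executed twice. The excess is thus bounded by a geometrically growing sum whose last term is $O(ek^2)=O(U^{2/3}e^{1/3})$. □

The overhead analysis of (SGSS10) counts bit operations for arithmetic and loop counters, and treats the weights $\eta_i$ as available in binary. Our result carries over to that model.

**Corollary 8.** *Fix a criterion $\psi$ that satisfies one of the following conditions:*

1. *It is monotone, and steps with coordinates at most $m$ can be compared in $O(m^\gamma)$ bit operations for some $\gamma<1/3$.*
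2. *It is separable, with integer weights available in binary.*

*Then Banded Frontier Search is exact, executes $(1+o(1))N$ steps, and has constant amortized bit overhead per step. Apart from loop counters, its total overhead is $o(N)$.*

*Proof.* Executing a rectangle takes $O(1)$ amortized counter operations per step, plus $O(\log N)$ for initialization. All coordinates are $O(N)$, and each word operation takes a polylogarithmic number of bit operations. In case 1, Proposition 7 bounds the remaining overhead by $N^{2/3+\gamma}\log^{O(1)}N=o(N)$.

In case 2, a phase never needs the relative order of two steps that both follow $(1,U+1)$. Testing whether $\eta_i>\eta_1(U+1)$ takes $O(\log U)$ bit operations, however long $\eta_i$ is. If the test is positive, all steps of $p_i$ follow $(1,U+1)$. Otherwise the products to be compared have $O(\log U)$ bits. Every comparison thus takes polylogarithmic time. □

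## Lower Bounds

From now on only executed steps and evaluations of $\psi$ are charged. In the constructions, unsuccessful programs never halt.

**Proposition 9.** *On an instance with a single successful step, an exact search executes all of $D$ with probability one.*

*Proof.* Suppose that $y\in D$ is omitted with positive probability. If $y$ and $z^\star$ belong to different programs, make $y$ successful as well. On that event the run is unchanged and its answer is wrong.

Otherwise $z^\star$ is omitted too. Runs are finite, so there is another program $p_j$ such that, with positive probability, $z^\star$ is omitted and $p_j$ is never started. Making $(j,1)$ the only successful step gives the same contradiction. □

The excess is therefore at least the number of evaluations plus the number of wasted steps. Both lower bounds rest on blocks of steps whose position in the order is hidden. The search must either look up the position of a block or risk running it at the wrong time.

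**Proposition 10.** *Let $C,B_1,\dots,B_M$ be disjoint nonempty finite sets of steps. Let $C'\subseteq C$ and $W_1,\dots,W_M\subseteq C\setminus C'$ satisfy*
$$|C'|\ge|C|/2,\qquad |W_m|\ge M,\qquad |B_m||W_m|\ge|C|/4 .$$
*Suppose that a class of proper criteria contains functions $\psi_\beta$, $\beta\in\{0,1\}^M$, with these properties:*

- *Changing $\beta_m$ changes values only on $B_m$.*
- *If $\beta_m=0$, all values on $B_m$ are smaller than all values on $W_m\cup C'$.*
- *If $\beta_m=1$, all values on $B_m$ are greater than all values on $W_m$.*

*Then every search that is exact on the class has expected excess at least $M/64$ on some instance with criterion $\psi_\beta$ and a single successful step in $C\cup\bigcup_mB_m$.*

*Proof.* We average over random instances, following (Yao77). Choose $\beta$ uniformly, and choose $z^\star$ independently as follows. With probability $1/2$ it is uniform in $C$. Otherwise it is uniform in a uniformly chosen block $B_m$. Fix the coins of the search so that the conclusion of Proposition 9 holds on all of these finitely many instances.

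Define $X_m$ as the sum of three quantities:

- the number of evaluations at steps of $B_m$;
- the number of wasted steps in $B_m$;
- if $z^\star\in B_m$, the number of wasted steps in $C$.

The excess is at least $\sum_mX_m$. It suffices to prove $\mathbb E X_m\ge1/64$.

Fix $m$ and all bits other than $\beta_m$, and write $B=B_m$ and $W=W_m$. Consider the run in which no success is ever reported. The actual run agrees with it until $z^\star$ is executed. Stop this run at the first of the following events:

(a) $\psi$ is evaluated at a step of $B$;

(b) at least $|B|/2$ steps of $B$ have been executed;

(c) at least $|W|/2$ steps of $W\cup C'$ have been executed.

One of them occurs, because each step of $B$ is a possible $z^\star$ and so must be reached. Each action can trigger only one event. The sequence of actions up to and including the triggering action depends on neither $\beta_m$ nor $z^\star$.

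In case (a), at least half of $C'$ is unexecuted, since $|W|\le|C'|$. With probability at least $1/8$, $z^\star$ lies in that part. The evaluation then takes place in the actual run, so $\mathbb E X_m\ge1/8$.

In case (b), at least half of $W$ is unexecuted. With probability at least $|W|/(8|C|)$, $z^\star$ lies in that part and $\beta_m=1$. The executed steps of $B$ are then wasted, so
$$\mathbb E X_m\ge\frac{|W|}{8|C|}\cdot\frac{|B|}2\ge\frac1{64}.$$

In case (c), at least half of $B$ is unexecuted. With probability at least $1/(8M)$, $z^\star$ lies in that part and $\beta_m=0$. The executed steps of $W\cup C'$ are then wasted, so
$$\mathbb E X_m\ge\frac1{8M}\cdot\frac{|W|}2\ge\frac1{16}.$$

Averaging over the other bits and the coins completes the proof. □

**Proposition 11.** *Let $u_1,\dots,u_n$ be positive integers. Consider any search that is exact for all proper criteria; it may depend on these integers. There is an instance with $t_i\le u_i$ for $i\le n$ and $t_i=0$ for $i>n$ on which its expected excess is at least*
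$$\frac1{200}\Big(\sum_{i=1}^n\sqrt{u_i}-\max_i\sqrt{u_i}\Big).$$

*Proof.* Let $E$ be the supremum of the expected excess over such instances. We bound $E$ in two ways.

First, let $\psi(i,1)=0$ for $i\le n$, let $\psi(i,\tau)=i+\tau$ elsewhere, and make only $(n,1)$ successful. Suppose that for some $i<n$ and $m\ge1$, with positive probability, the search runs $p_i$ for exactly $m$ steps and evaluates no $\psi(i,\tau)$ with $\tau\ge2$. Lower $\psi(i,2),\dots,\psi(i,m+1)$ to zero and make $(i,m+1)$ successful. The criterion remains proper, and on that event the search gives the wrong answer. Hence it evaluates $\psi$ on each of the first $n-1$ programs, and $E\ge n-1$.

Second, put
$$s_i=\big\lfloor\sqrt{(u_i-1)/2}\big\rfloor,\qquad \sigma=\sum_is_i-\max_is_i .$$
We show that $E\ge\sigma/128$, and may assume $\sigma>0$. List the indices by decreasing $s_i$. Let $H$ be the shortest prefix with $\sum_{i\in H}s_i\ge\sigma/2$, and let $L$ consist of the remaining indices. The sum over $H$ is less than $\sigma/2+\max_is_i$. Both sums are therefore at least $M=\lceil\sigma/2\rceil$.

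Set $h=\sum_{i\in H}s_i^2$ and
$$C=\{(i,\tau)\mid i\in H,\ 2\le\tau\le2s_i^2+1\}.$$
Give the steps of $C$ the values $1,\dots,2h$ in lexicographic order. Let $C'$ consist of those with value greater than $h$.

For each $j\in L$ with $s_j\ge1$, divide steps $2,\dots,s_j^2+1$ of $p_j$ into $s_j$ consecutive blocks of length $s_j$. Put $w_j=\lfloor h/s_j\rfloor$. The set $W$ belonging to the $q$-th block consists of the steps of $C$ with values $(q-1)w_j+1,\dots,qw_j$. All steps of that block receive the value
$$(q-1)w_j+\tfrac12\ \text{ if its bit is }0,\qquad qw_j+\tfrac12\ \text{ if its bit is }1.$$
Keep $M$ of these bits variable and fix the others to zero. Finally, set $\psi(i,1)=0$ for $i\le n$, and give every remaining step the value $2h+i+\tau$.

Every resulting criterion is proper. If $z^\star$ lies in $C$ or in a block, its value is at most $2h$, so the profile obeys the required bounds. Since $s_j\le s_i$ for $i\in H$, we have
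$$w_j\ge\sum_{i\in H}s_i\ge M,\qquad s_jw_j\ge h/2=|C|/4 .$$
Proposition 10 now gives $E\ge M/64\ge\sigma/128$.

We have $\sqrt{u_i}\le\sqrt2\,(s_i+1)$, and an index maximizing $u_i$ also maximizes $s_i$. Therefore
$$\sum_i\sqrt{u_i}-\max_i\sqrt{u_i}\le\sqrt2\,(\sigma+n-1)\le129\sqrt2\,E .$$
As $129\sqrt2<200$, the claim follows. □

**Corollary 12.** *Let $2\le n_0\le N_0$. Among searches exact for all proper criteria, the optimal worst-case excess over instances with $n\le n_0$ and $N\le N_0$ is $\Theta(\sqrt{n_0N_0})$.*

*Proof.* Apply Proposition 4, and Proposition 11 with $n_0$ integers equal to $\lfloor N_0/n_0\rfloor$. □

**Proposition 13.** *For all sufficiently large $N_0$, every search that is exact for monotone criteria has expected excess $\Omega(N_0^{2/3}\log^{1/3}N_0)$ on some monotone instance with $N\le N_0$.*

*Proof.* Let $e\ge2$ be even and $k=2^e$. For $\ell=1,\dots,e$, consider the rectangle
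$$Q_\ell=(2^\ell k,\,2^{\ell+1}k]\times(2^{e-\ell}k,\,2^{e-\ell+1}k].$$
Divide it into $k\times k$ cells of size $2^\ell\times2^{e-\ell}$, each containing $k$ steps. The cell in position $(a,a')\in\{1,\dots,k\}^2$ lies on *diagonal* $d=a+a'$.

Let $Z$ be the set of steps that are coordinatewise at most some step of some $Q_\ell$. Then $|Z|\le4ek^3$. If $y\in Q_\ell$ is coordinatewise at most $z\in Z$, then $z\in Q_\ell$. To see this, let $z$ lie below the top corner of $Q_{\ell'}$. The first coordinate of $y$ forces $\ell\le\ell'$, and the second forces $\ell'\le\ell$.

The blocks $B_m$ are the cells with $\ell$ even and $k/2<d\le k$. Define $\psi_\beta$ as follows:

- A block on diagonal $d$ has value $3d-1$ if its bit is $0$, and $3d+1$ if its bit is $1$.
- Every other cell on diagonal $d$ has value $3d$.
- The rest of $Z$ has value $0$.
- A step $(i,\tau)$ outside $Z$ has value $6k+i+\tau$.

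Moving coordinatewise upward to a different cell of the same rectangle increases $d$, and hence the value. Together with the observation on $Z$, this shows that every $\psi_\beta$ is monotone.

Let $C$ be the union of the $Q_\ell$ with $\ell$ odd, so $|C|=ek^3/2$. Let $C'$ be its part with $d>k$, which is at least half of it. For a block on diagonal $d$, let $W_m$ be the part of $C$ on that diagonal. For $d\le k$, each rectangle has $d-1$ cells on diagonal $d$. Thus
$$\frac{ek^2}8\le M\le\frac{ek^2}4\le|W_m|,\qquad |B_m||W_m|\ge\frac{ek^3}4 .$$
Proposition 10 gives expected excess at least $ek^2/512$ on an instance with $D\subseteq Z$. Now take the largest even $e$ with $4ek^3\le N_0$. □

## Discussion

Propositions 4 and 11 show that a single deterministic algorithm adapts to the shape of the frontier. Its guarantee is within a constant factor of that of a randomized search told the bounds $u_i$ in advance, unless one summand $\sqrt{u_i}$ dominates the sum of all the others. Some exception of this kind is necessary. For $n=1$, a search can run $p_1$ for up to $u_1$ steps, compare a success with $(2,1)$, and fall back on Frontier Search if this does not settle the instance. Its excess on the promised instances is constant. We do not determine the optimal excess for every profile with one dominant run.

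There is no conflict with the smaller selection bound of (KKZZ19). Selection is given the target rank, whereas a search must be prepared to stop at any rank.

The lower bounds do not depend on the tie-breaking rule. All values in the constructions are multiples of $1/2$. Subtracting $2^{-i-2}(1+2^{-\tau})$ makes them distinct without changing $\prec$, so the bounds also apply to searches allowed to return any minimizer.

They do depend on black-box access, and they are worst-case statements over a class of criteria. A particular criterion may admit a smaller excess, as Example 5 shows. In particular, we do not claim that Proposition 7 is optimal for separable criteria. The constants in Algorithm 1 were chosen to keep the proof short.

## Conclusion

Exact optimality and constant amortized overhead can be achieved together for every proper criterion when comparisons have unit cost. In our black-box model, the optimal worst-case cost beyond the $N$ unavoidable steps is $\Theta(\sqrt{nN})$ for proper criteria with $n\ge2$ programs, and $\Theta(N^{2/3}\log^{1/3}N)$ for monotone criteria. The optimal excess for separable criteria remains open.
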